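# Quaternion Brownian Motion and the Spectra of Free Non-Hermitian Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The quaternion Blue's function of Jarosz and Nowak lives on a four-dimensional space, although the spectrum that it computes is planar. We ask what this space describes. Let $X$ be a complex linear combination of bounded, freely independent hermitian operators. We prove that the Blue's function of $X$, continued along a four-dimensional Brownian path, ends in the complex plane at a point distributed according to the Brown measure of $X$. The summands may have atoms and gaps. As a consequence, the free entropy power inequality and the monotonicity of free entropy extend to the complex spectra of such operators. For $X=H+iH'$, with $H,H'$ bounded, free and non-scalar, we also obtain sharp upper and lower bounds on the departure from normality. For the same operators we show that the integrated eigenvector correlator is at most $1/2$, with equality only in the Ginibre case. All statements concern the limiting ($N=\infty$) operators.

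PACS: 02.10.Yn; 05.40.Jc

Keywords: non-hermitian random matrix models, Brown measure, free entropy.

## 1 Introduction

Random matrices $H+iH'$ with independent hermitian parts describe resonances in chaotic scattering [2] and Dirac operators at nonzero chemical potential [3]. Their eigenvalues spread over the complex plane, and their eigenvectors are far from orthogonal. Jarosz and Nowak [1] gave an algorithm for the large $N$ limit of these models. It promotes the Green's function to a map of the quaternions and works with the inverse map, the Blue's function.

The algorithm uses the Blue's function only at the quaternions which it sends to the complex plane. It is even observed in [1] that one of the four coordinates could be dropped. This raises a question: does the rest of the quaternion space have a spectral meaning, and does its dimension matter?

In this paper we show that it does. The ingredients of the algorithm are harmonic functions on $\mathbb R^4$, and the spectral distribution is the image of an exit distribution of four-dimensional Brownian motion. One Brownian path serves for all models at once, so different models can be compared by optional stopping. In this way we find how non-normal $H+iH'$ can be. For bounded, free, non-scalar $H,H'$ with variances $\sigma_1^2,\sigma_2^2$, we prove

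$$\mathsf P(H)+\mathsf P(H')\le \mathsf P(H+iH')\le\sigma_1^2+\sigma_2^2,$$

$$\frac{2}{\Phi(H)+\Phi(H')}\le \mathrm{od}(H+iH')\le\frac{2}{\sigma_1^{-2}+\sigma_2^{-2}},\qquad \mathcal O(H+iH')\le\frac12 .$$

Here $\mathsf P$ is the entropy power of the spectrum, $\Phi$ is the free Fisher information, $\mathrm{od}$ is the departure from normality, and $\mathcal O$ is the integrated eigenvector correlator.

Section 2 defines these quantities, and section 3 reviews earlier work. In section 4 we find the harmonic functions hidden in the addition law. Section 5 derives the Brownian representation. Section 6 deduces the inequalities and gives three examples, and section 7 is a summary. Two technical proofs are placed in the appendices.

## 2 Brown Measure and Measures of Non-Normality

We work in a von Neumann algebra with a faithful normal tracial state $\tau$, which plays the role of $\lim\frac1N\langle\mathrm{Tr}\,\cdot\,\rangle$. By a *free sum* we mean an operator

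$$X=\lambda_1H_1+\dots+\lambda_nH_n,\qquad \lambda_j\in\mathbb C,\quad|\lambda_j|=1,\tag{1}$$

where the $H_j$ are bounded, hermitian and freely independent. We write $\mu_j$, $\sigma_j^2$, $G_j$ and $R_j$ for the distribution, variance, Cauchy transform and R-transform of $H_j$. The operator $H+iH'$ is the case $n=2$, $\lambda_1=1$, $\lambda_2=i$.

For $z=x+iy$ and $\eta>0$ put

$$\ell(z,\eta)=\tfrac12\tau\log\big(|z-X|^2+\eta^2\big),\qquad \kappa(z,\eta)=\Big[\tau\big((|z-X|^2+\eta^2)^{-1}\big)\Big]^{-1}.\tag{2}$$

Since $\kappa$ is a harmonic mean of $|z-X|^2+\eta^2$,

$$\kappa\ge\eta^2,\qquad \partial_\eta\kappa>0,\qquad\Big|\sqrt\kappa-\sqrt{|z|^2+\eta^2}\Big|\le\|X\|.\tag{3}$$

The functions $\ell(\cdot,\eta)$ are subharmonic. As $\eta\downarrow0$ they decrease to $L_0(z)=\int\log|z-z'|\,d\mu_X(z')$, where $\mu_X$ is the Brown measure of $X$ [4, 5].

We study three numbers. The first is the *entropy power*

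$$\mathsf P(X)=\exp\big(2\Sigma(\mu_X)+\tfrac12\big),\qquad\Sigma(\mu)=\iint\log|z-z'|\,d\mu(z)\,d\mu(z').\tag{4}$$

For hermitian $X$, the energy $\Sigma(\mu_X)$ is Voiculescu's free entropy up to a constant. A semicircular element has entropy power equal to its variance.

The second is Henrici's (squared) *departure from normality* [6], called offdiagonality in [7]:

$$\mathrm{od}(X)=\tau(X^*X)-\int|z|^2\,d\mu_X(z).\tag{5}$$

For a matrix it is the normalized sum of the squared moduli of the entries above the diagonal in the Schur form.

The third is the *integrated eigenvector correlator*

$$\mathcal O(X)=\frac1\pi\int w_0(z)^2\,dx\,dy,\qquad w_0(z)=\liminf_{\eta\downarrow0}\partial_\eta\ell(z,\eta).\tag{6}$$

Wherever the limit exists, $-w_0^2$ is the function $C_X$ of [1]. In the physics literature $\mathcal O$ is identified with the limit of $N^{-2}\sum_a(L_a|L_a)(R_a|R_a)$, the normalized sum of squared eigenvalue condition numbers [8, 9]. We neither use nor prove that identification.

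Finally, the *free Fisher information* [10] of a hermitian $H$ with distribution $\mu$ is $\Phi(H)=\int J^2d\mu$, where $J\in L^2(\mu)$ satisfies

$$\int Jf\,d\mu=\iint\frac{f(\xi)-f(\xi')}{\xi-\xi'}\,d\mu(\xi)\,d\mu(\xi')\tag{7}$$

for all polynomials $f$. If no such $J$ exists, $\Phi(H)=\infty$. A semicircular element of variance $\sigma^2$ has $\Phi=\sigma^{-2}$.

## 3 Earlier Results of Free Random Variables Calculus

The rigorous counterpart of the quaternion addition law is operator-valued subordination, due to Biane and Voiculescu. We use the version of Belinschi, Mai and Speicher [11]. It leads to a general numerical method for Brown measures [12]. The Brown measure of $H+iH'$ has been computed when $H'$ is semicircular [13], when $H'$ is free Poisson and $H$ satisfies a regularity assumption [14], and when both parts have two atoms [15]. Circular and elliptic perturbations of arbitrary operators are treated in [16]. Our regularization (19) is the logarithmic potential found there for a circular perturbation, but we prove directly the properties that we need.

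For hermitian operators, the free entropy power inequality is due to Szarek and Voiculescu [17]. Monotonicity along the central limit theorem is due to Shlyakhtenko [18], and for real convolution powers to Shlyakhtenko and Tao [19]. Analogues for real-rooted polynomials were proved recently [20]. Theorem 2 below contains the statements of [17–19] for sums and convolution powers of single bounded variables, as the case $\lambda_j=1$. For complex spectra, the closest result known to us is Śniady's upper bound on the free entropy of $X$ in terms of $\Sigma(\mu_X)$ and $\mathrm{od}(X)$ [7]. The value $\mathcal O=1/2$ for the Ginibre ensemble goes back to Chalker and Mehlig [8].

We borrow several classical ideas. The passage from holomorphic functions to harmonic functions on $\mathbb R^4$ goes back to Fueter [21]. Deducing an entropy power inequality from a Fisher information inequality is Stam's method [22]. Lifting Brownian paths through analytic maps is familiar in the plane [23], and the measure-valued martingales below resemble Eldan's stochastic localization [24].

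## 4 Harmonic Functions Behind the Quaternion Addition Law

We proceed in three steps.

1. We fix the notation.
2. We express the Blue's function of one hermitian operator through the mean and variance of a tilted measure.
3. We add the summands, and show that the resulting coefficients are harmonic.

### 4.1 Notation

As in [1], a quaternion is a matrix

$$Q=\begin{pmatrix}z&i\bar b\\ ib&\bar z\end{pmatrix},\qquad |Q|^2=|z|^2+|b|^2 .$$

We identify $\mathbb C$ with the diagonal quaternions and write $Q=z+Q^\perp$ and $\eta=|Q^\perp|$. Thus $\ell$ and $\kappa$ are functions of $Q$. A bar denotes quaternion conjugation.

The quaternion Green's function is $\mathcal G_X(Q)=(\mathrm{id}\otimes\tau)(Q-X^{\mathrm D})^{-1}$, where $X^{\mathrm D}=\mathrm{diag}(X,X^*)$. For $Q\in\mathbb H\setminus\mathbb C$, block inversion gives

$$\mathcal G_X(Q)=\partial_x\ell-i\,\partial_y\ell-Q^\perp/\kappa.\tag{8}$$

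We write its value as $g=p-iq+g^\perp$, with $w=|g^\perp|$. Then

$$(p,q,w)=(\partial_x\ell,\partial_y\ell,\partial_\eta\ell),\qquad\eta=\kappa w.\tag{9}$$

By the Neumann series, $\mathcal G_X(Q)=Q^{-1}+O(|Q|^{-2})$ is real analytic in $Q^{-1}$ near $Q=\infty$. It is therefore a diffeomorphism from a neighborhood of $\infty$ onto a neighborhood of $0$.

### 4.2 The Blue's Function of a Hermitian Operator in Terms of a Tilted Measure

For $\Omega_j\in\mathbb H\setminus\mathbb R$ define a probability measure on $\mathbb R$ by

$$d\nu_j(\xi)=\frac{\kappa_j}{|\Omega_j-\xi|^2}\,d\mu_j(\xi),\tag{10}$$

where $\kappa_j$ is the normalizing constant. Let $x_j$ and $v_j$ be its mean and variance. Put $g_j=\mathcal G_{H_j}(\Omega_j)=\int(\Omega_j-\xi)^{-1}d\mu_j(\xi)$. Since $(\Omega_j-\xi)^{-1}=(\bar\Omega_j-\xi)/|\Omega_j-\xi|^2$, we have

$$\Omega_j=x_j+\kappa_j\bar g_j,\qquad \kappa_j=\int|\Omega_j-\xi|^2d\nu_j=\kappa_j^2|g_j|^2+v_j.\tag{11}$$

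Hence

$$m_j:=\kappa_j|g_j|^2\in(0,1],\qquad r_j:=|g_j|^{-2}-\kappa_j=\frac{v_j}{m_j}\ge0.\tag{12}$$

If $H_j$ is not a scalar, then $r_j>0$.

Let $\omega_j$ be the eigenvalue of $\Omega_j$ in the upper half-plane. Write $\Omega_j=\mathrm{Re}\,\omega_j+\mathbf n\,\mathrm{Im}\,\omega_j$, with $\mathbf n$ a unit imaginary quaternion. Then $g_j=\mathrm{Re}\,\gamma_j+\mathbf n\,\mathrm{Im}\,\gamma_j$, where $\gamma_j=G_j(\omega_j)$. So $\mathcal G_{H_j}$ is a local diffeomorphism wherever $G_j'(\omega_j)\ne0$.

The first relation in (11) becomes $\omega_j=x_j+m_j/\gamma_j$. This is the basic equation of the algorithm of [1]. Taking imaginary parts, we get for real $f\in L^1(\mu_j)$

$$\kappa_j=-\frac{\mathrm{Im}\,\omega_j}{\mathrm{Im}\,\gamma_j},\qquad \nu_j(f)=\frac{1}{\mathrm{Im}\,\gamma_j}\,\mathrm{Im}\!\int\frac{f\,d\mu_j}{\omega_j-\xi},\qquad 2x_j\mathrm{Re}\,\gamma_j+m_j=\frac{\mathrm{Im}(\omega_j\gamma_j^2)}{\mathrm{Im}\,\gamma_j}.\tag{13}$$

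Near infinity put $u=\Omega_j^{-1}$. Then $\nu_j$ is proportional to $|1-u\xi|^{-2}\mu_j$, and

$$m_j=\Big|\int(1-u\xi)^{-1}d\mu_j\Big|^2\Big/\int|1-u\xi|^{-2}d\mu_j .$$

Thus $\nu_j(f)$, $m_j$ and $r_j$ are real analytic at $\infty$, with values $\mu_j(f)$, $1$ and $\sigma_j^2$. In this neighborhood $R_j(\gamma_j)=\omega_j-1/\gamma_j=x_j-r_j\bar\gamma_j$. In particular, $r_j=\mathrm{Im}\,R_j(\gamma_j)/\mathrm{Im}\,\gamma_j$ depends linearly on the R-transform.

### 4.3 The Addition Law Away from the Complex Plane

For a free sum (1) there are real analytic maps $Q\mapsto\Omega_j$ of $\mathbb H\setminus\mathbb C$ into itself such that, with $g=\mathcal G_X(Q)$,

$$\mathcal G_{H_j}(\Omega_j)=g\lambda_j,\qquad\sum_j\lambda_j\Omega_j=Q+(n-1)g^{-1}.\tag{14}$$

These maps commute with the rotations of $Q^\perp$. Appendix A deduces this from [11].

All the quantities of section 4.2 now become functions of $Q$, with $g_j=g\lambda_j$. By (11), $\lambda_j\Omega_j=\lambda_jx_j+\kappa_j\bar g$. Insert this in (14) and compare the off-diagonal parts with (8). The result is

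$$Q=\sum_j\lambda_jx_j+\kappa\,\bar g,\qquad\kappa=\frac1{|g|^2}-\varrho,\qquad\varrho:=\sum_jr_j .\tag{15}$$

In particular $\kappa_j\ge\kappa$. By (3), $\kappa\to\infty$ as $Q\to\infty$, and then (10) forces $\Omega_j\to\infty$. Hence for large $Q$ the point $\Omega_j$ is given by the inverse of $\mathcal G_{H_j}$ near $\infty$. All our functions therefore extend to a full neighborhood of $\infty$, with $\kappa(\infty)=\kappa_j(\infty)=+\infty$.

Let $\mathcal M$ consist of a neighborhood $\{R<|Q|\le\infty\}$, with $R$ large, together with all $Q\notin\mathbb C$ at which every $G_j'(\omega_j)\ne0$. Near the latter points each $\Omega_j$ is an analytic function of $g$, and so is $Q$ by (14). Thus $\mathcal G_X:\mathcal M\to\mathbb H$ is a local diffeomorphism. Its local inverses are the branches of the quaternion Blue's function. We give $\mathcal M$ the flat metric pulled back by $\mathcal G_X$. Gradients, Laplacians and volumes on $\mathcal M$ refer to the local coordinate $g\in\mathbb R^4$.

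Write $\gamma_j=a-i\rho$. Then $a$ is a linear coordinate on $\mathbb R^4$, and $\rho$ is the distance from the corresponding axis. In four dimensions

$$\Delta\big(h(a,\rho)/\rho\big)=\rho^{-1}(\partial_a^2+\partial_\rho^2)h .$$

Locally $\omega_j$ is a holomorphic function of $\gamma_j$, so the three expressions in (13) are harmonic. So is $|g|^{-2}$, away from $g=0$. By continuity near $\infty$, we conclude that

$$r_j,\qquad\nu_j(f)\ \ \big(f\in L^1(\mu_j)\big),\qquad2x_j\mathrm{Re}\,\gamma_j+m_j\qquad\text{are harmonic on }\mathcal M.\tag{16}$$

In particular, $x_j$ and $x_j^2+v_j$ are bounded harmonic functions. The function $\kappa$ is positive, and it is harmonic except for the pole $|g|^{-2}$ at $Q=\infty$.

We need one more identity. On $\mathcal M\setminus(\mathbb C\cup\{\infty\})$, regard $(x,y,\eta)$ locally as a vector field in the three variables $(p,q,w)$. By (15) it equals $\sum_jV_j-(n-1)V_0$, where

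$$V_j=x_je_j+\kappa_j\,(p,q,w),\qquad e_j=(\mathrm{Re}\,\lambda_j,\mathrm{Im}\,\lambda_j,0),\qquad V_0=(p,q,w)/|g|^2 .$$

In the cylindrical coordinates $(a,\rho)$ about $e_j$, the field $V_j$ has axial component $\mathrm{Re}\,\omega_j$ and radial component $\mathrm{Im}\,\omega_j$. The Cauchy–Riemann equations give $\partial_a\mathrm{Re}\,\omega_j+\partial_\rho\mathrm{Im}\,\omega_j=0$. Hence $\mathrm{div}\,V_j=\mathrm{Im}\,\omega_j/\rho=\kappa_j$. Also $\mathrm{div}\,V_0=|g|^{-2}$. The total divergence is therefore $\kappa$, and $\eta=\kappa w$ gives

$$\partial_px+\partial_qy=-w\,\partial_w\kappa.\tag{17}$$

## 5 The Brown Measure of a Free Sum as an Exit Distribution

### 5.1 Continuing the Blue's Function along a Brownian Path

Let $B_t$ be a standard Brownian motion in $\mathbb H=\mathbb R^4$, started at $0$. Let $\mathcal E$ be the set of $g$ such that, for some $j$, an eigenvalue of $g\lambda_j$ is a critical value of $G_j$ on the upper half-plane. This set is a countable union of two-dimensional spheres. Such spheres, like the plane $\mathbb C$, are polar in $\mathbb R^4$. So almost surely $B_t\notin\mathbb C\cup\mathcal E$ for all $t>0$.

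Let $Q_t$, $0\le t<T$, be the maximal continuous path in $\mathcal M$ with $Q_0=\infty$ and $\mathcal G_X(Q_t)=B_t$. It is the Brownian motion of $\mathcal M$, and it avoids $\mathbb C\cup\{\infty\}$ for $t>0$.

For a function $F$ on $\mathcal M$ we write $F(t)=F(Q_t)$, and $F(T)$ for the limit as $t\uparrow T$. Bounded harmonic, subharmonic and superharmonic functions give martingales, submartingales and supermartingales. These converge at $T$, and optional stopping applies at all stopping times up to $T$. A nonnegative harmonic function gives a convergent supermartingale.

For $\varepsilon>0$ let $T_\varepsilon$ be the first time at which $\kappa=\varepsilon$. We claim that $T_\varepsilon<T$ almost surely. Suppose instead that $\kappa>\varepsilon$ on $[0,T)$. By (15), $|B_t|^2\le1/\kappa<1/\varepsilon$, so $T<\infty$. Since $B_T\ne0$, the path $Q_t$ stays bounded as $t\uparrow T$. Since $|Q_t^\perp|\ge\varepsilon|B_t^\perp|$, it also stays away from $\mathbb C$. It therefore has a cluster point $Q_*\notin\mathbb C$ with $\mathcal G_X(Q_*)=B_T\notin\mathcal E$. Then $Q_*\in\mathcal M$, and the local inverse at $Q_*$ continues the path beyond $T$. This contradicts maximality.

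Clearly $T_\varepsilon\uparrow T$ as $\varepsilon\downarrow0$. After time $T_1$, the process $\kappa(t)$ is a positive local martingale. So it converges, and its limit must be $0$. Also $|\kappa\bar g|\le\sqrt\kappa$. Hence (15) gives

$$Q_t\longrightarrow Z:=\sum_j\lambda_jx_j(T)\in\mathbb C\qquad(t\uparrow T).$$

Let $\mathcal M_\varepsilon$ be the component of $\{\kappa>\varepsilon\}\subset\mathcal M$ which contains $\infty$. Let $\Gamma$ be its Green function for $\frac12\Delta$ with pole at $\infty$. This is the occupation density of $Q_t$ up to time $T_\varepsilon$. Since $-\frac12\Delta|g|^{-2}=2\pi^2\delta_0$, the Riesz decomposition reads $\kappa-\varepsilon=2\pi^2\Gamma+h$, with $h\ge0$ harmonic.

The function $h$ is continuous at $\infty$ and at most $\kappa$, so it is bounded by (3). It tends to $0$ along the path as $t\uparrow T_\varepsilon$. Hence it vanishes at $\infty$, and therefore everywhere on $\mathcal M_\varepsilon$. Itô's formula now gives

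$$\mathbb E\,F(T_\varepsilon)=F(0)+\frac1{4\pi^2}\int_{\mathcal M_\varepsilon}(\kappa-\varepsilon)\,\Delta F\;d^4g\tag{18}$$

for every bounded smooth $F$ whose Laplacian has compact support or a fixed sign.

### 5.2 The Law of the Endpoint

Define

$$L_\varepsilon(z)=\max_{\eta\ge0}\Big[\ell(z,\eta)-\frac{\eta^2}{2\varepsilon}\Big].\tag{19}$$

Appendix B proves the following elementary facts.

- The maximizer $\eta_\varepsilon(z)$ is unique and continuous. The surface $\{\kappa=\varepsilon,\ \eta>0\}$ is its graph over the open set $\{\eta_\varepsilon>0\}$.
- $L_\varepsilon$ is the logarithmic potential of a probability measure $\mu^\varepsilon$, and $\mu^\varepsilon\to\mu_X$ weakly as $\varepsilon\downarrow0$.

Apply (18) and Green's formula to functions $F$ with compact support in $\mathcal M\setminus(\mathbb C\cup\{\infty\})$. In this set $\nabla\kappa\ne0$, by (3). We find that the law of $Q_{T_\varepsilon}$ is $(4\pi^2)^{-1}|\nabla\kappa|\,dS$ on $\partial\mathcal M_\varepsilon\subset\{\kappa=\varepsilon\}$. Integrating out the direction of $g^\perp$ leaves $(2\pi)^{-1}w|\nabla\kappa|\,dA$, where $dA$ is the area element in the coordinates $(p,q,w)$.

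We now compute this measure. By (9), the Jacobian matrix of $(p,q,w)\mapsto(x,y,\eta)$ is the inverse of a Hessian, so it is symmetric. Thus $\partial_wx=w\,\partial_p\kappa$ and $\partial_wy=w\,\partial_q\kappa$. Together with (17), this gives

$$dp\wedge dy+dx\wedge dq=-w\,\big(\partial_p\kappa\;dq\wedge dw+\partial_q\kappa\;dw\wedge dp+\partial_w\kappa\;dp\wedge dq\big).\tag{20}$$

On the surface $\{\kappa=\varepsilon\}$, the right side has absolute value $w|\nabla\kappa|\,dA$. On the same surface $(p,q)=(\partial_xL_\varepsilon,\partial_yL_\varepsilon)$, because $\eta_\varepsilon$ is a critical point in (19). So the left side is $(\partial_x^2+\partial_y^2)L_\varepsilon\,dx\wedge dy$, which is $2\pi\mu^\varepsilon$.

Consequently the law of $Z_\varepsilon$, the complex part of $Q_{T_\varepsilon}$, is at most $\mu^\varepsilon$. Both are probability measures, so *$Z_\varepsilon$ has law $\mu^\varepsilon$*. Letting $\varepsilon\downarrow0$, we reach the main result.

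**Theorem 1.** *Let $X$ be a free sum (1) of bounded operators. Almost surely there is a unique maximal continuous path $Q_t\in\mathbb H\setminus\mathbb C$, $0<t<T\le\infty$, which starts at $\infty$ and satisfies $\mathcal G_X(Q_t)=B_t$. As $t\uparrow T$ it converges to a complex number $Z$. The law of $Z$ is the Brown measure of $X$.*

Uniqueness holds because any such path lies in $\mathcal M$, as $B_t\notin\mathcal E$. In terms of ordinary R-transforms, the theorem is the following sampling rule.

1. Run a Brownian motion $B_t$ in $\mathbb H$ from $0$.
2. Continue $R_j$ analytically along an eigenvalue $\gamma_j$ of $B_t\lambda_j$, and write $R_j(\gamma_j)=x_j-r_j\bar\gamma_j$ with $x_j,r_j$ real.
3. Stop when $|B_t|^{-2}-\sum_jr_j$ reaches $0$, possibly at $t=\infty$, and return $\sum_j\lambda_jx_j$.

Two comments relate this to [1].

- For $H+iH'$, equation (15) gives $m_1+m_2=1+\kappa|g|^2$. At a finite time, the stopping rule is thus the condition $m+m'=1$ of [1].
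- The equations of [1] involve multivalued Blue's functions. Here the Brownian path selects the branches.

## 6 Sharp Inequalities for Complex Spectra

We begin with two observations.

*Comparison of models.* For real $c\ge1$, let $X^{\boxplus c}$ be the free sum obtained by replacing each $\mu_j$ with its free convolution power, whose R-transform is $cR_j$ [25]. Consider

$$X=X_1^{\boxplus c_1}+\dots+X_k^{\boxplus c_k},\qquad c_\alpha\ge1,\tag{21}$$

where the $X_\alpha$ are free sums and all the hermitian summands on the right are jointly free. Use one Brownian path for $X$ and for all the $X_\alpha$, and mark the objects of $X_\alpha$ by a superscript.

Near $g=0$ we have $\varrho=\sum c_\alpha\varrho^{(\alpha)}$. By analytic continuation this persists as long as all the paths exist, and then $\kappa\le\kappa^{(\alpha)}$. Since $\kappa^{(\alpha)}\to0$ at $T^{(\alpha)}$, none of the other paths can end before $T$. Thus

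$$\varrho(t)=\sum_\alpha c_\alpha\varrho^{(\alpha)}(t)\ \ (t<T),\qquad T\le T^{(\alpha)},\qquad T_\varepsilon\le T^{(\alpha)}_{\varepsilon'}\ \ (\varepsilon'\le\varepsilon).\tag{22}$$

*Rigidity.* Let $X=H+iH'$, and suppose that $r_1=a+br_2$ near $g=0$, for constants $a$ and $b\ne0$. Then $H$ and $H'$ are semicircular. Indeed, on a small sphere about $0$, the function $r_1$ depends only on $p$, and $r_2$ only on $q$. Every value of $p$ on the sphere occurs together with $q=0$. So both functions are constant on the sphere, and by the mean value property they equal $\sigma_1^2$ and $\sigma_2^2$. Hence both R-transforms are affine.

### 6.1 The Entropy Power Inequality

Put $\Sigma_X(\varepsilon)=\Sigma(\mu^\varepsilon)$. Appendix B shows that

$$\Sigma_X'(\varepsilon)=\int\frac{\eta_\varepsilon^2}{\varepsilon^2}\,d\mu^\varepsilon,\qquad\Sigma_X(0+)=\Sigma(\mu_X),\qquad\lim_{\varepsilon\to\infty}\big[\Sigma_X(\varepsilon)-\tfrac12\log\varepsilon\big]=-\tfrac14.\tag{23}$$

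By (9) and section 5.2, the integral equals $\mathbb E\,w(T_\varepsilon)^2$. The function $2w^2-|g|^2$ is harmonic, and $B_t$ is bounded up to time $T_\varepsilon$. So

$$\Sigma_X'(\varepsilon)=\frac12\,\mathbb E\,|B_{T_\varepsilon}|^2=\frac12\,\mathbb E\,\frac1{\varrho(T_\varepsilon)+\varepsilon}.\tag{24}$$

The function $(\varrho+\varepsilon)^{-1}$ is bounded and subharmonic, with Laplacian $2|\nabla\varrho|^2(\varrho+\varepsilon)^{-3}$.

Let $\sigma^2=\sum\sigma_j^2$, the value of $\varrho$ at time $0$. Then (24) is at least $\frac12(\sigma^2+\varepsilon)^{-1}$. Hence $\Sigma_X(\varepsilon)-\frac12\log(\sigma^2+\varepsilon)$ increases to $-\frac14$, which gives $\mathsf P(X)\le\sigma^2$. For $\sigma>0$, formula (18) shows that equality holds exactly when $\varrho$ is constant near $g=0$. For $H+iH'$, rigidity then applies.

Now let $X$ be as in (21). In the sums below we keep only the indices with $\mathsf P(X_\alpha)>0$, and we may assume that there is at least one. Take weights $\theta_\alpha>0$ with sum $1$, and put $\varepsilon_\alpha=\theta_\alpha\varepsilon/c_\alpha\le\varepsilon$. By (22) and the Cauchy–Schwarz inequality,

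$$\frac1{\varrho+\varepsilon}\le\frac1{\sum c_\alpha(\varrho^{(\alpha)}+\varepsilon_\alpha)}\le\sum\frac{\theta_\alpha^2}{c_\alpha}\,\frac1{\varrho^{(\alpha)}+\varepsilon_\alpha}.$$

Take expectations at time $T_\varepsilon$. Each term on the right is a submartingale, so its expectation can only grow when we pass to the later time $T^{(\alpha)}_{\varepsilon_\alpha}$. By (24), the function

$$\Sigma_X(\varepsilon)-\sum\theta_\alpha\Sigma_{X_\alpha}(\theta_\alpha\varepsilon/c_\alpha)$$

is therefore nonincreasing. By (23) its limit at infinity is $\frac12\sum\theta_\alpha\log(c_\alpha/\theta_\alpha)$. Letting $\varepsilon\downarrow0$ gives

$$\mathsf P(X)\ge\prod\big(c_\alpha\mathsf P(X_\alpha)/\theta_\alpha\big)^{\theta_\alpha}.$$

It remains to choose $\theta_\alpha$ proportional to $c_\alpha\mathsf P(X_\alpha)$.

**Theorem 2.** *For bounded free sums related by (21),*

$$\mathsf P(X)\ge\sum_\alpha c_\alpha\,\mathsf P(X_\alpha).$$

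*In particular, $\mathsf P(c^{-1/2}X^{\boxplus c})$ is nondecreasing in $c\ge1$ for every free sum $X$. For bounded, free, non-scalar hermitian $H,H'$,*

$$\mathsf P(H)+\mathsf P(H')\le\mathsf P(H+iH')\le\sigma_1^2+\sigma_2^2 .$$

*Semicircular pairs attain both bounds, and only they attain the upper one.*

### 6.2 The Departure from Normality of $H+iH'$

In this subsection and the next, $X=H+iH'$ with $H$ and $H'$ non-scalar. Put

$$\Pi=\frac{r_1r_2}{r_1+r_2},\qquad s_j=r_j|g|^2=1-m_j,\qquad s=s_1+s_2=1-\kappa|g|^2 .$$

From $v_j=r_j-|g|^2r_j^2$, $\Pi=r_j-r_j^2/\varrho$ and (16), we obtain

$$v_j-\Pi=\kappa\,\frac{s_j^2}{s}\in[0,\kappa],\qquad\Delta\Pi=-\frac{2\,|r_2\nabla r_1-r_1\nabla r_2|^2}{\varrho^3}.\tag{25}$$

So $\Pi$ is bounded and superharmonic, and $v_1(T)=v_2(T)=\Pi(T)$. The martingale $x_j^2+v_j$ starts at $\tau(H_j^2)$, while $|Z|^2=x_1(T)^2+x_2(T)^2$. Theorem 1 thus gives the exact formula

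$$\mathrm{od}(H+iH')=2\,\mathbb E\,\Pi(T).\tag{26}$$

*Upper bound.* Superharmonicity gives $\mathrm{od}(X)\le2\Pi(0)=2/(\sigma_1^{-2}+\sigma_2^{-2})$. If equality holds, then (18) and (25) force $r_1/r_2$ to be constant near $g=0$. By rigidity, $H$ and $H'$ are semicircular.

*Superadditivity.* Suppose that each $X_\alpha$ in (21) has the form $H+iH'$. Then so does $X$, and the additivity in (22) holds for $r_1$ and $r_2$ separately. As a function of $(r_1,r_2)$, $\Pi$ is concave and homogeneous of degree one. Hence

$$\mathbb E\,\Pi(T)\ge\sum c_\alpha\,\mathbb E\,\Pi^{(\alpha)}(T)\ge\sum c_\alpha\,\mathbb E\,\Pi^{(\alpha)}(T^{(\alpha)}).$$

*Lower bound.* Assume that both Fisher informations are finite, and let $J_j$ be as in (7). Apply (7) to $f=(\omega-\xi)^{-1}$, first by series expansion for large $\omega$ and then by continuation. This gives

$$\int\frac{J_j\,d\mu_j}{\omega-\xi}=G_j(\omega)^2,\qquad\int\frac{\xi J_j\,d\mu_j}{\omega-\xi}=\omega\,G_j(\omega)^2 .$$

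By (13), $\nu_j(J_j)=2\,\mathrm{Re}\,\gamma_j$, and the covariance of $J_j$ and $\xi$ under $\nu_j$ is $m_j$. Let $d_j\ge0$ be the squared distance in $L^2(\nu_j)$ from $J_j$ to the affine functions. Then

$$d_j=\nu_j(J_j^2)-4(\mathrm{Re}\,\gamma_j)^2-m_j^2/v_j .$$

Since $m_j^2/v_j=1/r_j-|g|^2$, this reads

$$\frac1{r_j}+d_j=\nu_j(J_j^2)+|g|^2-4(\mathrm{Re}\,\gamma_j)^2 .\tag{27}$$

The right side is harmonic in $\mathbb R^4$, and it equals $\Phi(H_j)$ at time $0$. The left side is nonnegative. Therefore $\mathbb E[1/r_j(T)+d_j(T)]\le\Phi(H_j)$. Since $1/\Pi=1/r_1+1/r_2$, Jensen's inequality gives

$$\mathbb E\,\Pi(T)\ge\frac1{\Phi(H)+\Phi(H')} .$$

Equality forces $d_1(T)=d_2(T)=0$ almost surely. By (11), $|\Omega_1-\xi|\le\sqrt{\kappa_1}+2\|H\|$ on the support of $\mu_1$. Hence

$$\nu_1\ge\big(1+2\|H\|/\sqrt{\kappa_1}\big)^{-2}\mu_1 .$$

Moreover $\kappa_1=\kappa+r_2\to r_2(T)$, which is positive because $\mathbb E[1/r_2(T)]<\infty$. So $d_1(T)=0$ implies that $J_1=a+b\xi$ in $L^2(\mu_1)$. Then $G_1^2=(a+b\omega)G_1-b$, and $H$ is semicircular. The same argument applies to $H'$.

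Conversely, for semicircular pairs the two bounds coincide. We have proved:

**Theorem 3.** *For bounded, free, non-scalar hermitian $H,H'$,*

$$\frac2{\Phi(H)+\Phi(H')}\le\mathrm{od}(H+iH')\le\frac{2\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$

*Equality holds on the right if and only if both $H$ and $H'$ are semicircular. The same is true on the left when both Fisher informations are finite. If every $X_\alpha$ in (21) is of this form, then $\mathrm{od}(X)\ge\sum c_\alpha\,\mathrm{od}(X_\alpha)$. In particular, $\mathrm{od}(c^{-1/2}(H+iH')^{\boxplus c})$ is nondecreasing in $c\ge1$.*

The same computation gives $\mathrm{Var}(\mathrm{Re}\,Z)=\sigma_1^2-\frac12\mathrm{od}(X)$. The real part of the spectrum therefore has variance at least $\sigma_1^4/(\sigma_1^2+\sigma_2^2)$.

### 6.3 The Eigenvector Correlator of $H+iH'$

Appendix B shows that

$$\mathcal O(X)\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\Big(\int|z|^2d\mu^\varepsilon-\int|z|^2d\mu_X\Big).\tag{28}$$

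The two integrals are $\mathbb E|Z_\varepsilon|^2$ and $\mathbb E|Z|^2$. By (15),

$$Z_\varepsilon=(x_1+\varepsilon p)+i(x_2+\varepsilon q),$$

evaluated at time $T_\varepsilon$. Note that $p=\mathrm{Re}\,\gamma_1$ and $q=\mathrm{Re}\,\gamma_2$. Optional stopping at $T_\varepsilon$, together with (16) and (25), gives

$$\mathbb E[x_1^2+x_2^2]=\tau(X^*X)-\mathbb E\Big[2\Pi+\varepsilon\,\frac{s_1^2+s_2^2}s\Big],$$

$$\mathbb E[2x_1p+2x_2q]=\mathbb E[s],\qquad\varepsilon\,\mathbb E[p^2+q^2]=\tfrac12\,\mathbb E[\varepsilon|g|^2]=\tfrac12\,\mathbb E[1-s].$$

We combine these identities and use (26):

$$\frac{\mathbb E|Z_\varepsilon|^2-\mathbb E|Z|^2}\varepsilon=\frac12-\mathbb E\,\frac{(s_1-s_2)^2}{2s}(T_\varepsilon)-\frac2\varepsilon\big(\mathbb E\,\Pi(T_\varepsilon)-\mathbb E\,\Pi(T)\big).\tag{29}$$

Both subtracted terms are nonnegative, so $\mathcal O(X)\le\frac12$.

To find the equality case, subtract the instances of (18) for $\varepsilon'<\varepsilon\le1$, and let $\varepsilon'\downarrow0$. This yields

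$$\mathbb E\,\Pi(T_\varepsilon)-\mathbb E\,\Pi(T)\ge\frac\varepsilon{4\pi^2}\int_{\mathcal M_1}|\Delta\Pi|\,d^4g .$$

By rigidity, the integral is positive unless $H$ and $H'$ are semicircular. If they are semicircular, the first subtracted term in (29) tends to $\frac12(\sigma_1^2-\sigma_2^2)^2/\sigma^4$. So equality also requires $\sigma_1=\sigma_2$.

In that remaining case, center $X$. Then (15) gives $w^2=(\sigma^2+\kappa-|z|^2)/(\sigma^2+\kappa)^2$. For $|z|<\sigma$, $w$ stays bounded below as $\eta\downarrow0$, so $\kappa=\eta/w\to0$. Thus $w_0^2=(\sigma^2-|z|^2)/\sigma^4$ on the disc, which already contributes $\frac12$ to (6).

**Theorem 4.** *For bounded, free, non-scalar hermitian $H,H'$ one has $\mathcal O(H+iH')\le\frac12$. Equality holds if and only if $H$ and $H'$ are semicircular with equal variances.*

### 6.4 Examples

We check Theorem 1 against three known models.

• **The elliptic ensemble.** For centered semicircular $H,H'$ we have $r_j=\sigma_j^2$, $x_1=2\sigma_1^2p$ and $x_2=2\sigma_2^2q$. The Brownian motion stops on the sphere of radius $1/\sigma$. The uniform measure on a three-sphere projects to the uniform measure on a disc. So $Z$ is uniform in the ellipse with semi-axes $2\sigma_1^2/\sigma$ and $2\sigma_2^2/\sigma$.

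• **The scattering model** [2]. Let $R_1(\gamma)=\gamma$ and $R_2(\gamma)=\beta/(1-\gamma)$, with $\beta>0$. Then $x_2=r_2=\beta|g+i|^{-2}$. The motion stops on first reaching the surface

$$|g|^{-2}-\beta\,|g+i|^{-2}=1,$$

which is an equipotential of two opposite point charges in $\mathbb R^4$. The resonance is $Z=2\,\mathrm{Re}\,B_T+i(|B_T|^{-2}-1)$. This agrees with the relation $|g|^2=1/(1-yc)$ of [1], at $c=-1$.

• **Two symmetric Bernoulli variables.** Here $x_j^2+v_j=1$, so $v_1(T)=v_2(T)$ forces $|\mathrm{Re}\,Z|=|\mathrm{Im}\,Z|$. The Brown measure is singular and lies on a cross, in agreement with [15]. The operator $-iX^2=HH'+H'H$ has the arcsine law on $[-2,2]$. This gives $\mathrm{od}(X)=2-4/\pi$ and $\mathsf P(X)=\sqrt e$, below the respective upper bounds $1$ and $2$.

## 7 Summary

For a free sum of bounded operators, the coefficients of the quaternion addition law are harmonic functions of the Green's function. The Brown measure is the law of the point at which the Blue's function, followed along a Brownian path, reaches the complex plane. The fourth quaternion coordinate can be dropped from the algebra, but harmonicity in the Euclidean sense requires it.

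Adding a free summand increases $\varrho$ and stops the path earlier. This yields the entropy power inequality for complex spectra. For $H+iH'$, the same martingales show that the elliptic ensemble has the largest departure from normality at given variances, and the smallest at given finite Fisher informations. They also show that the Ginibre ensemble has the largest integrated eigenvector correlator.

Theorems 3 and 4 are proved only for $H+iH'$, not for general coefficients $\lambda_j$. We have not determined all equality cases of the entropy power inequality, and we have not treated unbounded operators or finite $N$.

## Appendix A. Quaternion Subordination

### Proof of (14)

We use Theorem 2.2 of [11]. Let $y_1,y_2$ be bounded self-adjoint variables, free over $M_2(\mathbb C)$, with Cauchy transforms $G_y(b)=E(b-y)^{-1}$. The theorem gives a unique pair of holomorphic self-maps $\varphi_1,\varphi_2$ of $\{\mathrm{Im}\,b>0\}$ such that

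$$\mathrm{Im}\,\varphi_k(b)\ge\mathrm{Im}\,b,\qquad G_{y_k}\circ\varphi_k=G_{y_1+y_2},\qquad\varphi_1(b)+\varphi_2(b)=b+G_{y_1+y_2}(b)^{-1}.$$

Let $Y_1,Y_2$ be $*$-free, and put

$$\mathsf e=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\vartheta\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}\bar d&-\bar c\\-\bar b&\bar a\end{pmatrix}.$$

Apply the theorem to $y_k=Y_k^{\mathrm D}\mathsf e$, and set $W_k(Q)=\varphi_k(Q\mathsf e)\mathsf e$. These are self-maps of the convex set $\mathcal U=\{Q\in M_2(\mathbb C):\mathrm{Im}(Q\mathsf e)>0\}$. They satisfy

$$\mathcal G_{Y_k}(W_k)=\mathcal G_{Y_1+Y_2}(Q),\qquad W_1+W_2=Q+\mathcal G_{Y_1+Y_2}(Q)^{-1}.$$

The quaternions in $\mathcal U$ are those with $\mathrm{Re}\,b>0$, in the notation of section 4.1.

The map $\vartheta$ is an antilinear $*$-automorphism with fixed set $\mathbb H$, and $\vartheta(\mathsf e)=-\mathsf e$. Hence $\mathrm{Im}(\vartheta(Q)\mathsf e)=\vartheta(\mathrm{Im}(Q\mathsf e))$, so $\vartheta$ preserves $\mathcal U$ and the inequality above. By (8), every $\mathcal G_Y$ sends quaternions to quaternions. By the identity theorem it therefore commutes with $\vartheta$ on $\mathcal U$. Uniqueness now gives $\vartheta\circ W_k\circ\vartheta=W_k$. So each $W_k$ maps $\mathcal U\cap\mathbb H$ into itself.

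By induction on $n$ we obtain $W_1,\dots,W_n\in\mathcal U\cap\mathbb H$ with

$$\mathcal G_{\lambda_jH_j}(W_j)=g,\qquad\sum_jW_j=Q+(n-1)g^{-1}.$$

Since $\mathcal G_{\lambda H}(W)=\mathcal G_H(\bar\lambda W)\bar\lambda$, the quaternions $\Omega_j=\bar\lambda_jW_j$ satisfy (14).

Finally, restrict these maps to $b>0$ and extend them by $\Omega_j(uQ\bar u)=u\,\Omega_j(Q)\,\bar u$, for complex $u$ with $|u|=1$. This conjugation rotates $Q^\perp$, is trivial for $u=\pm1$, and commutes with all the Green's functions. The extension is therefore well defined and real analytic on $\mathbb H\setminus\mathbb C$, and it satisfies (14).

## Appendix B. The Regularized Potential

This appendix holds for any bounded operator $X$.

### B.1 Proof of the Properties of (19)

The $\eta$-derivative of the bracket in (19) is $\eta(1/\kappa-1/\varepsilon)$. By (3), the maximizer $\eta_\varepsilon(z)\in[0,\sqrt\varepsilon]$ is unique. It is the positive root of $\kappa=\varepsilon$ if there is one, and $0$ otherwise.

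For fixed $\eta>0$, the conditions $\eta_\varepsilon(z)>\eta$ and $\eta_\varepsilon(z)<\eta$ mean $\kappa(z,\eta)<\varepsilon$ and $\kappa(z,\eta)>\varepsilon$. Both are open conditions, so $\eta_\varepsilon(z)$ is jointly continuous in $(z,\varepsilon)$. Where it is positive, it is smooth by the implicit function theorem.

The function $L_\varepsilon$ is lower semicontinuous, as a supremum over $\eta>0$ of continuous functions. It is upper semicontinuous, as a maximum over $[0,\sqrt\varepsilon]$ of a jointly upper semicontinuous function. Being a continuous supremum of subharmonic functions, it is subharmonic.

By (3), $L_\varepsilon=L_0$ for $|z|\ge\|X\|+\sqrt\varepsilon$. So $L_\varepsilon$ is the potential of a probability measure $\mu^\varepsilon$ on the disc of that radius. Finally, $L_0\le L_\varepsilon\le\ell(\cdot,\sqrt\varepsilon)$. Hence $L_\varepsilon\to L_0$ in $L^1_{\rm loc}$, and $\mu^\varepsilon\to\mu_X$ weakly.

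### B.2 Proof of (23)

Test each of the two maxima at the other's maximizer. For $\varepsilon<\varepsilon'$ this gives

$$\eta_\varepsilon^2\le\frac{2(L_{\varepsilon'}-L_\varepsilon)}{1/\varepsilon-1/\varepsilon'}\le\eta_{\varepsilon'}^2 .$$

So $\partial_\varepsilon L_\varepsilon=\eta_\varepsilon^2/(2\varepsilon^2)$, with difference quotients converging uniformly in $z$. In particular, $\mu^\varepsilon$ is weakly continuous in $\varepsilon$. Symmetry of the logarithmic kernel gives

$$\Sigma(\mu^{\varepsilon'})-\Sigma(\mu^\varepsilon)=\int(L_{\varepsilon'}-L_\varepsilon)\,d(\mu^\varepsilon+\mu^{\varepsilon'}),\tag{30}$$

and the first claim follows.

For the second claim, note that

$$\Sigma(\mu^\varepsilon)\ge\int L_0\,d\mu^\varepsilon=\int L_\varepsilon\,d\mu_X\ge\Sigma(\mu_X).$$

The opposite bound in the limit holds because $\Sigma$ is weakly upper semicontinuous on probability measures with a common compact support.

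For the third claim, scaling gives $\Sigma_X(\varepsilon)=\frac12\log\varepsilon+\Sigma_{X/\sqrt\varepsilon}(1)$. When $X=0$, the function $L_1$ is the potential of the uniform measure on the unit disc. This potential is $1$-Lipschitz, and the measure has energy $-\frac14$. For a general operator $Y$, the spectrum of $|z-Y|$ lies within $\|Y\|$ of $|z|$. Hence the potential $L_1$ of $Y$ differs from that of the disc by at most $\|Y\|$. As in (30), we get $|\Sigma_Y(1)+\frac14|\le2\|Y\|$. Now take $Y=X/\sqrt\varepsilon$.

### B.3 Proof of (28)

Choose $\eta=c\varepsilon$ in (19), with $c>0$. Wherever $L_0$ is finite,

$$L_\varepsilon-L_0\ge\int_0^{c\varepsilon}\partial_\eta\ell\,d\eta-\tfrac12c^2\varepsilon .$$

Therefore

$$\liminf_{\varepsilon\downarrow0}\frac{L_\varepsilon-L_0}\varepsilon\ge\sup_{c>0}\big(cw_0-\tfrac12c^2\big)=\tfrac12w_0^2 .$$

The function $L_\varepsilon-L_0$ is nonnegative and compactly supported. Pairing its Laplacian with $|z|^2/4$ gives

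$$\int(L_\varepsilon-L_0)\,dx\,dy=\frac\pi2\int|z|^2\,d(\mu^\varepsilon-\mu_X).$$

Fatou's lemma now gives (28).
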